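# THE MAXIMUM NUMBER OF VERTICES OF A SUBMODULAR FLOW POLYHEDRON

Claude

*Autonomous unpublished manuscript*

We ask how many vertices a submodular flow polyhedron on a given digraph can have, as the submodular function and the bounds on the arrows vary. For a connected digraph with $n$ nodes, $m$ arrows and $\tau$ spanning trees, the maximum is $n!\,2^m\sqrt{\tau/(2\pi)^{n-1}}$ up to a factor $\exp(O(n\kappa^{-1/16}))$, where $\kappa$ is the edge-connectivity of the underlying graph. The formula is thus always correct within a factor $2^{O(n)}$, and it is asymptotically exact when $n$ is fixed and $\kappa\to\infty$. A similar formula holds for disconnected digraphs. For ordinary network flows the factor $n!$ disappears, and the number of vertices never exceeds $2^{m-n+1}\sqrt\tau$, whereas counting bases gives only $2^{m-n+1}\tau$.

*Key words.* Submodular flows, number of vertices, potentials, spanning trees, sections of the cube.

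**1. Introduction.** The submodular flows of Edmonds and Giles [4] unify network flows, polymatroid intersection, orientations and directed cut coverings. The primal-dual algorithm of Cunningham and Frank [3] rests on two facts about their geometry. A face of the polyhedron is cut out by some arrow bounds together with a chain of tight sets, and optimality is certified by a potential on the nodes. These facts describe the faces one at a time. They also suggest a question that appears not to have been studied: how many vertices can a submodular flow polyhedron on a prescribed digraph have?

Some extreme cases are classical. A base polyhedron on $n$ elements has at most $n!$ vertices; see [12] for its other face numbers. A flow polytope on $m$ parallel arrows is a hyperplane section of a box, and O'Neil [11] showed that the maximum number of edges of the $m$-cube cut by a hyperplane is $\lceil m/2\rceil\binom{m}{\lfloor m/2\rfloor}$. Klee and Witzgall [7] and Bolker [1] studied the question for uncapacitated transportation polytopes.

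For a connected digraph with capacities, the standard estimate counts spanning trees together with a choice of bound for each remaining arrow. This gives $2^{m-n+1}\tau$ for ordinary flows. The upper bound theorems for polytopes and for centrally symmetric spheres (see [10]) provide other estimates, but these depend only on the dimension and the number of inequalities, and so do not reflect the structure of the digraph.

The purpose of this paper is to show that the correct parameter is the *square root* of $\tau$. We obtain matching upper and lower bounds for every digraph, for submodular flows as well as for ordinary flows. For example, on a tournament with $n$ nodes the maximum for submodular flows is
$$2^{\binom n2}\,n!\,(n/2\pi)^{n/2}\,e^{o(n)}.$$
The upper bound for ordinary flows extends to all integer matrices: a system $Ax=z$, $f\leqslant x\leqslant g$ with $r$ independent equations and $m$ variables has at most $2^{m-r}\sqrt{\det AA^{\mathsf T}}$ vertices.

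The bounds do not in general give the exact maximum. When the edge-connectivity is bounded they differ by a factor exponential in $n$, and for digraphs of bounded degree this factor absorbs $\sqrt\tau$. We have not tried to optimize the exponent $1/16$.

The method is as follows. We choose the arrow costs at random and write the probability that a given vertex is optimal as an integral over potentials. For one particular cost distribution, pairing each potential with its negative gives a lower bound that is the same for all vertices. The probabilities add up to at most one, so the vertices cannot be too many. This is a continuous relative of Lubell's proof of Sperner's theorem [9]; volumes of normal cones are also the tool of [2]. We estimate the integral by the method of Vaaler's cube slicing theorem [15]. Unit capacities supply the lower bound, and chains of tight sets carry both bounds over to submodular flows.

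Throughout, $G=(V,E)$ is a digraph with $n$ nodes and $m$ arrows. Parallel arrows and loops are permitted. Components, forests and cuts refer to the underlying undirected graph. The components have $n_1,\dots,n_k$ nodes, and the *rank* $r=n-k$ is assumed positive. We write $\tau$ for the number of maximal forests and $\kappa$ for the least size of a nonempty cut, and we put
$$\Pi=r!\,n_1n_2\cdots n_k .$$
For connected $G$ we have $\Pi=n!$. For $x\in R^E$ and $F\subseteq V$, $\lambda_x(F)$ is the flow entering $F$ minus the flow leaving it. Probability and expectation are written $\mathbf P$ and $\mathbf E$. Logarithms are natural, and all constants implied by $O(\cdot)$ are absolute.

**2. Submodular flows and their vertices.** Let $b:2^V\to R\cup\{+\infty\}$ satisfy $b(\emptyset)=b(V)=0$, and let $f\leqslant g$ be bounds on the arrows, possibly infinite. Consider
$$P=\{x\in R^E: f\leqslant x\leqslant g,\ \ \lambda_x(F)\leqslant b(F)\text{ for }F\subseteq V\}.\tag{1}$$
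This is a *submodular flow polyhedron* if
$$b(X)+b(Y)\geqslant b(X\cap Y)+b(X\cup Y)$$
whenever $X\cap Y\neq\emptyset$ and $X\cup Y\neq V$. A nonempty polyhedron of this kind can also be defined by a *fully submodular* $b$, that is, one satisfying the inequality for all pairs ([5]; see [3, Theorem 2]). We always use such a $b$. For $x\in P$, the *tight* sets, those with $\lambda_x(F)=b(F)$, are then closed under union and intersection.

An *ordinary flow polyhedron* is obtained by prescribing $\lambda_x(\{v\})$ at every node, together with the bounds $f\leqslant x\leqslant g$. Let $N(G)$ and $N_0(G)$ be the maximum numbers of vertices of a submodular flow polyhedron and of an ordinary flow polyhedron on $G$. Replacing infinite bounds by sufficiently large finite ones destroys no vertex, so in proving upper bounds we take $f$ and $g$ finite.

THEOREM 1. *For every digraph $G$ of rank $r\geqslant1$,*
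$$0.48^{\,r}\leqslant\frac{N(G)}{\Pi\,2^{m-r}\sqrt\tau}\leqslant4.2^{\,r},\tag{2a}$$
$$N(G)=\Pi\,2^m\sqrt{\frac{\tau}{(2\pi)^r}}\;\exp\big(O(r\kappa^{-1/16})\big).\tag{2b}$$
*If $G$ is a forest, then $N(G)=\Pi$.*

THEOREM 2. *For every digraph $G$ of rank $r\geqslant 1$,*
$$\Big(\frac2{\pi e}\Big)^{r/2}\leqslant\frac{N_0(G)}{2^{m-r}\sqrt\tau}\leqslant1,\tag{3a}$$
$$N_0(G)=2^m\sqrt{\frac{\tau}{(2\pi)^r}}\;\exp\big(O(r\kappa^{-1/16})\big).\tag{3b}$$

The upper bound in (3a) is attained by forests. It is a special case of the next result.

THEOREM 3. *Let $A$ be an integer $r\times m$ matrix of rank $r$. For all real $z$ and all bounds $f,g$, the polyhedron $\{x:Ax=z,\ f\leqslant x\leqslant g\}$ has at most $2^{m-r}\sqrt{\det AA^{\mathsf T}}$ vertices.*

Except in Theorem 3 and Lemmas 5 and 6, $A$ denotes the following matrix. Choose a root in each component of $G$, and let $(Ax)(v)=\lambda_x(\{v\})$ for each of the $r$ other nodes $v$. Then $A$ is totally unimodular of rank $r$, and its column bases are the maximal forests. Write $a_e$ for its columns, and put
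$$L=AA^{\mathsf T},\qquad v_e=L^{-1/2}a_e,\qquad R_e=|v_e|^2 .$$
Then $\sum_e v_ev_e^{\mathsf T}$ is the identity matrix, so $\sum_eR_e=r$. By Kirchhoff's theorems, $\det L=\tau$, and $R_e$ is the probability that a uniformly chosen maximal forest contains $e$.

Connectivity enters only through the following lemma. Let $\tau_i$ be the number of forests with $i$ arrows.

LEMMA 4. *For $0\leqslant j\leqslant r$ we have $\tau_{r-j}\leqslant\binom rj\min(1,2/\kappa)^j\,\tau$. Moreover, $\sum_eR_e^2\leqslant5r\kappa^{-1/2}$.*

PROOF. Contract a forest with $r-i$ arrows, where $i\geqslant1$. The resulting graph has at least $i+1$ nodes that meet a non-loop arrow, and each of them meets at least $\kappa$ such arrows. So the forest can be extended by one arrow in at least $i\kappa/2$ ways. It follows that a forest with $r-j$ arrows lies in at least $(\kappa/2)^j$ maximal forests, and it certainly lies in at least one. Each maximal forest contains $\binom rj$ forests of that size. This proves the first assertion.

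Let $T,T'$ be independent uniformly chosen maximal forests, so that $\mathbf E|T\cap T'|=\sum R_e^2$. A given set of $j$ arrows lies in $T$ with probability at most $\tau_{r-j}/\tau$. Summing over the subsets of $T'$ gives
$$\mathbf E\,2^{|T\cap T'|}\leqslant\sum_j\binom rj^2(2/\kappa)^j\leqslant\big(1+\sqrt{2/\kappa}\big)^{2r}.$$
By Jensen's inequality, $\sum R_e^2\leqslant 2r\sqrt{2/\kappa}/\log2\leqslant5r\kappa^{-1/2}$. ∎

**3. Random costs and potentials.** Let $\psi(t)=\cos t$ for $|t|\leqslant\pi/2$, and $\psi(t)=0$ otherwise. For an $r\times m$ matrix $A$ of rank $r$ with columns $a_e$, define
$$I(A)=\int_{R^r}\prod_e\psi(\theta a_e)\,d\theta .$$
The row vector $\theta$ plays the part of the potential.

LEMMA 5. *If $A$ is an integer matrix and $f,g$ are finite, then $S=\{x:Ax=z,\ f\leqslant x\leqslant g\}$ has at most $2^m/I(A)$ vertices.*

PROOF. Let $x$ be a vertex. Choose a column basis $T$ containing every $e$ with $f(e)<x(e)<g(e)$. For $e\notin T$ put $\sigma_e=1$ if $x(e)=g(e)$, and $\sigma_e=-1$ otherwise. Say that a cost vector $d$ *selects* $x$ if there is a $\theta$ with
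$$d(e)=\theta a_e\quad(e\in T),\qquad\sigma_e\,(d(e)-\theta a_e)>0\quad(e\notin T).\tag{4}$$
In that case $x$ is the unique maximizer of $d$ over $S$. Hence no $d$ selects two vertices.

Choose the $d(e)$ independently with density $\psi/2$. Their distribution function $\Phi$ equals $(1+\sin t)/2$ on $[-\pi/2,\pi/2]$. Therefore
$$\sqrt{\Phi(t)\Phi(-t)}=\psi(t)/2\qquad\text{for all real }t.\tag{5}$$
Change variables from $(d(e):e\in T)$ to $\theta$ by means of (4). The probability that $d$ selects $x$ becomes
$$|\det A_T|\int_{R^r}\prod_{e\in T}\frac{\psi(\theta a_e)}2\prod_{e\notin T}\Phi(-\sigma_e\,\theta a_e)\,d\theta .$$
The integral is unchanged if the integrand is replaced by the arithmetic mean of its values at $\theta$ and $-\theta$. That mean is at least the geometric mean, which by (5) is $2^{-m}\prod_e\psi(\theta a_e)$. Since $|\det A_T|\geqslant1$, every vertex is selected with probability at least $2^{-m}I(A)$. ∎

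When $A$ is a single row of ones and $m$ is odd, Lemma 5 gives exactly O'Neil's number.

The next proof follows Vaaler [15], and uses the comparison of measures due to Kanter [6].

LEMMA 6. $I(A)\geqslant2^r/\sqrt{\det AA^{\mathsf T}}$.

PROOF. Let $\gamma(t)=e^{-\pi t^2/4}$. Both $\psi/2$ and $\gamma/2$ are even log-concave probability densities. The function $-t^{-2}\log\cos t$ increases from $1/2$ to $\infty$ on $(0,\pi/2)$. So $\psi-\gamma$ changes sign just once on $(0,\infty)$, from positive to negative. Consequently
$$\int_{-a}^a\psi\geqslant\int_{-a}^a\gamma\qquad(a\geqslant0).\tag{6}$$

*Claim.* For every closed convex set $K=-K$ in $R^m$,
$$\int_K\prod_e\psi(x_e)\,dx\geqslant\int_K\prod_e\gamma(x_e)\,dx .$$

To see this, replace $\psi$ by $\gamma$ in one coordinate at a time. Integrating out the other coordinates leaves a function of the chosen coordinate that is even. It is also log-concave, because marginals of log-concave functions are log-concave [13]. Such a function is a mixture of indicators of symmetric intervals, so by (6) the replacement does not increase the integral.

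Let $W$ be the row space of $A$, and apply the Claim to the set of points within distance $\varepsilon$ of $W$. Divide by the volume of an $(m-r)$-dimensional ball of radius $\varepsilon$, and let $\varepsilon\to0$. We obtain
$$\int_W\prod_e\psi(x_e)\geqslant\int_We^{-\pi|x|^2/4}=2^r .$$
The left side equals $\sqrt{\det AA^{\mathsf T}}\,I(A)$. ∎

Lemmas 5 and 6 prove Theorem 3, and with it the upper bound in (3a). The upper bound in (3b) follows from Lemma 5 and a finer estimate.

LEMMA 7. *For the matrix $A$ of a digraph, $I(A)\geqslant\sqrt{(2\pi)^r/\tau}\,\exp(-O(r\kappa^{-1/6}))$.*

PROOF. Let $\delta=\kappa^{-1/6}\leqslant1$. For $t^2\leqslant\delta$ we have $\cos t\geqslant e^{-(1+\delta)t^2/2}$. Therefore
$$I(A)\geqslant\Big(\frac{2\pi}{1+\delta}\Big)^{r/2}\tau^{-1/2}\;\mathbf P\big((\theta a_e)^2\leqslant\delta\text{ for all }e\big),$$
where $\theta$ is a centered Gaussian vector with covariance $L^{-1}/(1+\delta)$. The variance of $\theta a_e$ is at most $R_e$.

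Šidák's inequality [14] states that centered jointly Gaussian variables $Z_e$ satisfy
$$\mathbf P(|Z_e|\leqslant u_e\text{ for all }e)\geqslant\prod_e\mathbf P(|Z_e|\leqslant u_e).$$
A standard normal variable $Z$ satisfies $-\log\mathbf P(|Z|\leqslant u)=O(u^{-4})$ for all $u>0$. Hence our probability is at least $\exp(-O(\delta^{-2}\sum R_e^2))$. By Lemma 4 this is at least $\exp(-O(r\delta))$. ∎

**4. Unit capacities.** The lower bounds are attained with $f=-1$ and $g=1$. For the sharp constant we need to know that a sum of short vectors with random signs is about as likely to be near the origin as a Gaussian vector. We prove this by steering the signs towards the origin and paying for the steering in relative entropy. The device is a discrete form of the drift used for Gaussian measures, as in [8].

LEMMA 8. *Let $0<s\leqslant1$. Let $v_1,\dots,v_p\in R^r$ satisfy $|v_t|^2\leqslant s^6$, and suppose that all eigenvalues of $\sum v_tv_t^{\mathsf T}$ are at most $1$. If $Y=\sum\sigma_tv_t$, where the $\sigma_t$ are independent uniform signs, then*
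$$\mathbf E\,e^{-|Y|^2/2s}\geqslant\Big(\frac s{1+s}\Big)^{r/2}e^{-O(rs)} .$$

PROOF. For $0\leqslant t\leqslant p$ put $H_t=(s\,\mathrm{Id}+\sum_{i>t}v_iv_i^{\mathsf T})^{-1}$, and for $t\geqslant1$ put $q_t=v_t^{\mathsf T}H_tv_t$. The formulas for a rank one update give
$$H_t-H_{t-1}=\frac{H_tv_tv_t^{\mathsf T}H_t}{1+q_t},\qquad\prod_t(1+q_t)=\frac{\det H_p}{\det H_0}\leqslant(1+1/s)^r.\tag{7}$$
Since $q_t\leqslant|v_t|^2/s\leqslant s^5$, we have $\sum q_t\leqslant r/s$ and $\sum q_t^2\leqslant rs^4$. Thus
$$\sum q_t\leqslant r\log(1+1/s)+rs^4.\tag{8}$$

We define a new distribution on the signs. Start with $w_0=0$. At step $t$ let $\mu_t=-v_t^{\mathsf T}w_{t-1}$, and let $\bar\mu_t$ be the point of $[-1,1]$ nearest to $\mu_t$. Choose $\sigma_t=\pm1$ with conditional mean $\bar\mu_t$, and put
$$\Delta_t=\sigma_t-\bar\mu_t,\qquad w_t=w_{t-1}+\Delta_tH_tv_t .$$
Expectations in the rest of the proof refer to this distribution. Let $D$ be its relative entropy with respect to the uniform distribution. By Jensen's inequality, the quantity to be estimated is at least $\exp(-D-\mathbf E|Y|^2/2s)$.

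The $\Delta_t$ are martingale differences with $|\Delta_t|\leqslant2$ and $\mathbf E\Delta_t^2\leqslant1$. Using $H_t^{-1}=H_{t-1}^{-1}-v_tv_t^{\mathsf T}$, we find
$$H_t^{-1}w_t=H_{t-1}^{-1}w_{t-1}+(\mu_t+\Delta_t)v_t,$$
$$\mathbf E\,w_t^{\mathsf T}H_t^{-1}w_t\leqslant\mathbf E\,w_{t-1}^{\mathsf T}H_{t-1}^{-1}w_{t-1}-\mathbf E\mu_t^2+q_t .$$
Summing over $t$ yields
$$Y=sw_p-\sum(\mu_t-\bar\mu_t)v_t,\qquad s\,\mathbf E|w_p|^2+\sum\mathbf E\mu_t^2\leqslant\sum q_t.\tag{9}$$

Next, $\mu_t=-\sum_{i<t}(v_t^{\mathsf T}H_iv_i)\Delta_i$. The coefficients are not random, and by (7) their squares add up to at most $2v_t^{\mathsf T}H_{t-1}v_t\leqslant2q_t$. Azuma's inequality gives $\mathbf E\mu_t^4=O(q_t^2)$. Hence
$$\sum\mathbf E\mu_t^4=O(rs^4).\tag{10}$$

A sign with mean $\mu$ has relative entropy $\sum_{i\geqslant1}\mu^{2i}/(2i(2i-1))\leqslant\mu^2/2+\mu^4$. Therefore
$$D\leqslant\tfrac12\sum\mathbf E\mu_t^2+\sum\mathbf E\mu_t^4 .$$
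Also $|\mu_t-\bar\mu_t|\leqslant\mu_t^2$, and $|\sum\alpha_tv_t|^2\leqslant\sum\alpha_t^2$ for all real $\alpha_t$. So the first part of (9) gives
$$|Y|^2\leqslant(1+s^2)\,s^2|w_p|^2+(1+s^{-2})\sum\mu_t^4 .$$
Combining these two bounds with (8), (9) and (10), we obtain
$$D+\frac{\mathbf E|Y|^2}{2s}\leqslant\frac{1+s^2}2\sum q_t+2s^{-3}\sum\mathbf E\mu_t^4\leqslant\frac r2\log(1+1/s)+O(rs).\quad∎$$

Write $S(z)=\{x\in[-1,1]^E:Ax=z\}$.

LEMMA 9. *There are an integer $\nu$ and a nonempty open set $U\subseteq R^r$ such that $S(z)$ has at least $\nu$ vertices for every $z\in U$, where*
$$\nu\geqslant2^m\sqrt{\tau/(2\pi e)^r}\qquad\text{and}\qquad\nu\geqslant2^m\sqrt{\tau/(2\pi)^r}\,\exp(-O(r\kappa^{-1/16})).$$

PROOF. For a maximal forest $T$ and signs $\sigma_e$ $(e\notin T)$, consider the open face of the cube on which $x(e)=\sigma_e$ for $e\notin T$ and $|x(e)|<1$ for $e\in T$. Its image under $A$ is an open parallelepiped of volume $2^r$. There are $2^{m-r}\tau$ such faces. Let $\nu(z)$ count those whose image contains $z$. Each of them contributes a different vertex of $S(z)$. Let $\nu$ be the maximum of $\nu(z)$. It is attained on an open set $U$.

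Choose one of the faces uniformly, and then a uniform point $x$ in it. The density of $Ax$ is $\nu(z)/(2^m\tau)$. So $\nu\geqslant2^m\tau\,\mathbf E\,\varphi(Ax)$ for every probability density $\varphi$. Taking for $\varphi$ the centered Gaussian density with covariance $sL$, we get
$$\nu\geqslant2^m\sqrt\tau\,(2\pi s)^{-r/2}\;\mathbf E\,e^{-|X|^2/2s},\qquad X=\sum_ex(e)v_e.\tag{11}$$
Given $T$, the $x(e)$ are independent, with mean $0$ and variance at most $1$. Thus $\mathbf E|X|^2\leqslant r$, and the first bound follows from (11) with $s=1$ by Jensen's inequality.

For the second bound take $s=\kappa^{-1/16}$. Given $T$, let $E_T$ be the set of arrows $e\notin T$ with $R_e\leqslant s^6$, and let $Y=\sum_{e\in E_T}x(e)v_e$. Apply Jensen's inequality to the remaining coordinates, and Lemma 8 to $Y$. This gives
$$\mathbf E\big(e^{-|X|^2/2s}\mid T\big)\geqslant\Big(\frac s{1+s}\Big)^{r/2}\exp\Big(-O(rs)-\frac1{2s}\sum_{e\notin E_T}R_e\Big).$$
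Since $\mathbf P(e\in T)=R_e$, Lemma 4 shows that
$$\mathbf E\sum_{e\notin E_T}R_e\leqslant(1+s^{-6})\sum_eR_e^2\leqslant10\,rs^{-6}\kappa^{-1/2}=10\,rs^2 .$$
Average over $T$, using Jensen's inequality once more, and substitute in (11). ∎

This completes the proof of Theorem 2.

**5. Chains of tight sets.** We now pass to submodular flows. For $F\subseteq V$ define $u_F\in R^r$ as follows. For a node $v$ other than a root, let $u_F(v)=\chi_F(v)-\chi_F(v_0)$, where $v_0$ is the root of the component of $v$. Then $\lambda_x(F)=\langle u_F,Ax\rangle$. For a real-valued set function $h$ put
$$Q(h)=\{y\in R^r:\langle u_F,y\rangle\leqslant h(F)\text{ for }\emptyset\neq F\neq V\}.$$
This set is bounded, since the unit vectors and their negatives occur among the $u_F$.

Let $Z$ be the convex hull of the $u_F$. It consists of the potentials that vanish at the roots and vary by at most $1$ on each component. Split $Z$ according to the node at which the minimum on each component is attained. We obtain $n_1\cdots n_k$ unimodular images of the unit cube, with disjoint interiors. Hence
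$$r!\operatorname{vol}Z=\Pi.\tag{12}$$

LEMMA 10. *For any real-valued $h$, the polytope $Q(h)$ has at most $\binom rj\Pi$ faces of dimension $j$.*

PROOF. Assume $Q(h)\ne\emptyset$. Increase the values of $h$ by small generic amounts. The result is a simple $r$-dimensional polytope whose normal fan refines that of $Q(h)$, so it has at least as many faces of each dimension. We may therefore assume that $Q(h)$ is simple, with exactly $r$ tight inequalities at each vertex.

To each vertex attach the simplex spanned by $0$ and the $r$ corresponding vectors $u_F$. These lattice simplices lie in $Z$ and have disjoint interiors, and each has volume at least $1/r!$. By (12) there are at most $\Pi$ vertices. Each vertex lies on $\binom rj$ faces of dimension $j$. ∎

LEMMA 11. *There is a real-valued fully submodular function $b_0$, with $b_0(\emptyset)=b_0(V)=0$, for which $Q(b_0)$ has $\Pi$ vertices.*

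PROOF. Let $b^*(F)=1$ for $\emptyset\neq F\neq V$, and $b^*(\emptyset)=b^*(V)=0$. This function is fully submodular, and $Q(b^*)$ is the polar of $Z$. Add a small positive multiple of $|F|\,|V\setminus F|$, and then perturb the values on proper nonempty sets by much smaller generic amounts. The resulting function $b_0$ satisfies the submodular inequality strictly on every incomparable pair.

At a vertex of $Q(b_0)$ exactly $r$ inequalities are tight. By strictness the corresponding sets form a chain $B_1\subset\cdots\subset B_r$. Let $C$ be the nonsingular matrix with rows $u_{B_i}$. Subtracting from each row of $CA$ its predecessor, we get rows of the incidence matrix of the digraph in which $B_1,B_2\setminus B_1,\dots,B_r\setminus B_{r-1}$ are shrunk to nodes. That matrix is totally unimodular, and $A$ has a submatrix of order $r$ with determinant $\pm1$. Hence $|\det C|=1$, and the simplex attached to the vertex has volume $1/r!$.

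These simplices cover $Z$. Indeed, any $\theta\in Z$ lies in the normal cone of some vertex, say $\theta=\sum\alpha_iu_{B_i}$ with $\alpha_i\geqslant0$. As the perturbation is small, there is a vertex $y^*$ of $Q(b^*)$ with $\langle u_{B_i},y^*\rangle=1$ for all $i$. So $\sum\alpha_i=\langle\theta,y^*\rangle\leqslant1$. The lemma now follows from (12) and Lemma 10. ∎

PROOF OF THE LOWER BOUNDS IN THEOREM 1. Take $\nu$ and $U$ from Lemma 9, and fix $z\in U$. Put
$$b(F)=\langle u_F,z\rangle+\varepsilon b_0(F),$$
where $\varepsilon>0$ is so small that $Q(b)=z+\varepsilon Q(b_0)$ lies in $U$. The function $b$ is fully submodular. Let $P$ be the polyhedron (1) with this $b$ and with $f=-1$, $g=1$.

For each of the $\Pi$ vertices $y$ of $Q(b)$, the polytope $S(y)$ is a face of $P$. These faces are disjoint, and each has at least $\nu$ vertices. Thus $N(G)\geqslant\Pi\nu$. This gives the lower bounds in (2a) and (2b), since $\sqrt{2/\pi e}>0.48$. It also gives $N(G)\geqslant\Pi$ for forests. ∎

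PROOF OF THE UPPER BOUNDS IN THEOREM 1. Let $P$ be nonempty and given by (1), with $f,g$ finite and $b$ fully submodular. Obtain $h$ from $b$ by replacing each infinite value $b(F)$ by a number exceeding $\lambda_x(F)$ for all $x\in P$. Then
$$P=\{x:f\leqslant x\leqslant g,\ Ax\in Q(h)\},$$
and the replacement creates no new tight set at any point of $P$.

Fix a face $Q'$ of $Q(h)$, of dimension $j$. Consider the vertices $x$ of $P$ for which $Ax$ lies in the relative interior of $Q'$, and suppose there is at least one. They all have the same tight sets. As in the proof of [3, Theorem 6], we replace these sets by a chain. Let
$$\emptyset=B_0\subset B_1\subset\cdots\subset B_l=V$$
be a maximal chain of tight sets. Every tight set $F$ is a union of parts $B_i\setminus B_{i-1}$, since otherwise some $(F\cap B_i)\cup B_{i-1}$ would lengthen the chain.

It follows that $Ax'$ belongs to the affine hull of $Q'$ exactly when $\lambda_{x'}$ takes certain prescribed values on the parts. Together with $f\leqslant x'\leqslant g$, these equations define an ordinary flow polytope $S'$ on the digraph $G'$ obtained by shrinking each part to a node. Near each of our vertices $x$ the polytope $S'$ is contained in $P$, so $x$ is a vertex of $S'$.

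The digraph $G'$ has $m$ arrows and rank $r-j$. Its maximal forests are forests of $G$, so there are at most $\tau_{r-j}$ of them. Its nonempty cuts are cuts of $G$, so they have size at least $\kappa$. Lemmas 5, 6 and 7 therefore bound the number of vertices of $S'$ by each of
$$2^{m-r+j}\sqrt{\tau_{r-j}}\qquad\text{and}\qquad2^m\sqrt{\tau_{r-j}/(2\pi)^{r-j}}\;\exp(O(r\kappa^{-1/6})).$$
For $j=r$ the polytope $S'$ is a box, and both bounds are trivial.

Now sum over the faces $Q'$, using Lemmas 10 and 4 and the inequality $\sum\alpha_j^{3/2}\leqslant(\sum\alpha_j)^{3/2}$ for nonnegative $\alpha_j$. The first bound gives
$$N(G)\leqslant\Pi\,2^{m-r}\sqrt\tau\sum_j\binom rj^{3/2}2^j\leqslant\Pi\,2^{m-r}\sqrt\tau\,(1+2^{2/3})^{3r/2}.$$
Since $(1+2^{2/3})^{3/2}<4.2$, this proves (2a). The second bound gives
$$N(G)\leqslant\Pi\,2^m\sqrt{\frac\tau{(2\pi)^r}}\;\exp(O(r\kappa^{-1/6}))\sum_j\binom rj^{3/2}\Big(\frac{4\pi}\kappa\Big)^{j/2}.$$
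The last sum is at most $(1+(4\pi/\kappa)^{1/3})^{3r/2}=\exp(O(r\kappa^{-1/3}))$. This proves (2b).

Finally, let $G$ be a forest. Then $A$ is square and nonsingular. Each arrow $e$ forms a cut by itself, so $x(e)$ and $-x(e)$ both have the form $\langle u_F,Ax\rangle$. The arrow bounds can therefore be absorbed into $h$, and $P$ is linearly isomorphic to a polytope of the form $Q(h')$. By Lemma 10 it has at most $\Pi$ vertices. ∎
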